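\documentclass[12pt, a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsthm,amsmath}

\newcommand\bR{{\mathbb R}}
\newcommand\bZ{{\mathbb Z}}
\newcommand\e{{\mathbb E}}
\newcommand\p{{\mathbb P}}
\newcommand\F{{\mathcal F}}
\newcommand\cov{\mathrm{Cov}}
\newcommand\var{{\rm Var}}
\newcommand\tr{{\mathrm{tr}}}
\newcommand\wh{\widehat}
\newcommand\one{{\mathbf 1}}
\newcommand\wick[1]{{:}#1{:}}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
\Large An invariance principle for polynomials\\ of strongly mixing random variables with applications.
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove moment inequalities and a Gaussian invariance principle for polynomials of any fixed degree $d$ in strongly mixing random variables. The invariance principle holds for normalised polynomials with small influences under the condition $\int_0^1\alpha^{-1}(u)^dQ(u)^{2d}\,du<\infty$, where $\alpha^{-1}$ is the inverse mixing rate and $Q$ bounds the quantile functions of the variables. For $d=1$ this is the Doukhan--Massart--Rio condition. For $d\ge2$ and power tails, we show that it gives the exact threshold among power mixing rates. Under the condition with $d=2$, lag-window spectral density estimators of a centred stationary series are asymptotically normal, with the classical variance, for every bandwidth $m\to\infty$ with $m=o(n)$.
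\end{abstract}

\section{Introduction}
Many statistics of a time series are polynomials in the observations. Smoothed periodograms and kernel estimators of the long-run variance have degree two, and bispectrum estimators have degree three. Random matrix theory leads to quadratic forms whose coefficients have no structure at all. In each case one wants to know the size of the polynomial and its limit law.

For independent variables there are general answers. A multilinear polynomial in which every variable has small influence has almost the same law as its Gaussian counterpart (see Rotar' \cite{Rot} and Mossel, O'Donnell, and Oleszkiewicz \cite{MOO}). Criteria for asymptotic normality are given by de Jong \cite{dJ} and Nourdin, Peccati, and Reinert \cite{NPR}. Moment bounds in terms of expected derivatives, for sub-Gaussian variables, are due to Adamczak and Wolff \cite{AW}.

Under strong mixing, a comparable theory exists in degree one (see Doukhan, Massart, and Rio \cite{DMR}, Peligrad and Utev \cite{PU}, and Rio \cite{Rio}). In degree two, the limit theorems known to us restrict the coefficients or the form of the dependence. Rosenblatt \cite{Ros} treats spectral density estimators under strong mixing and cumulant conditions up to order eight. Lee and Subba Rao \cite{LS} consider coefficients that are banded or decay away from the diagonal. Wu and Shao \cite{WS} and Liu and Wu \cite{LW} study Toeplitz forms under physical dependence conditions, which are not comparable with mixing. Giraitis, Taniguchi, and Taqqu \cite{GTT} study martingale differences.

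Our starting point is the paper of Yaskov \cite{Y}. He bounded the variance of an arbitrary quadratic form by the squared Frobenius norm of its matrix. For a strongly mixing sequence with bounded moments of order $4\delta$, $\delta>1$, his assumptions hold if $\sum_kk\alpha_k^{1-1/\delta}<\infty$. He left higher moments open. He also obtained only an upper bound for the mean squared error of long-run variance estimators. The exact asymptotics of Andrews \cite{A} rest on a cumulant condition, which is verified there when $\sum_kk^2\alpha_k^{1-1/\delta}<\infty$.

We show that the weaker of these two mixing conditions already gives a Gaussian approximation for the law of every quadratic form with small influences. We prove the corresponding statement, together with moment inequalities, in every degree. Neither stationarity nor summability of higher-order cumulants is assumed. The proofs build on the summation by parts and Lindeberg arguments used for sums by Rio \cite{Rio} and Dedecker and Rio \cite{DR}, on Bernstein's small blocks, and on the Wick (Appell) products of Giraitis and Surgailis \cite{GS} and Avram and Taqqu \cite{AT}. The main step is to cut a Wick product at a time point. The terms that connect its two sides are localised near the cut, and this allows an induction on the degree with no loss in the mixing rate.

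Section 2 states the results, Section 3 gives the applications, and the proofs are collected in Section 4.

\section{Main results}
Let $X=(X_t)_{t\in\bZ}$ be real random variables. Put $\alpha_0=1$ and, for $k\ge1$,
\[\alpha_k=\sup|\p(A\cap B)-\p(A)\p(B)|,\]
where the supremum is over $r\in\bZ$, $A\in\sigma(X_t,t\le r)$, and $B\in\sigma(X_t,t\ge r+k)$. For a random variable $\xi$ and $0<u<1$, let $Q_\xi(u)=\inf\{x\ge0:\p(|\xi|>x)\le u\}$. Define
\[Q=\sup_tQ_{X_t},\qquad N(u)=\#\{k\ge0:\alpha_k>u\},\qquad \Lambda_q=\Big(\int_0^1N(u)^{q/2}Q(u)^q\,du\Big)^{1/q}.\]
The function $N$ is usually denoted by $\alpha^{-1}$. The condition $\Lambda_2<\infty$ is that of \cite{DMR}.

The letters $I,J,L,S,T$ denote ordered tuples of integers, possibly empty and with repetitions allowed. We write $|J|$ for the length of $J$ and $JL$ for the concatenation. For $J=(t_1,\ldots,t_j)$, put $x_J=x_{t_1}\cdots x_{t_j}$ and $\partial_J=\partial_{t_1}\cdots\partial_{t_j}$. Each polynomial depends on finitely many variables.

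\begin{theorem}\label{mom}
Let $d\ge1$, $p\ge2$, and $\Lambda_{dp}<\infty$. There is $C=C(d,p)$ such that every polynomial $F$ of degree at most $d$ satisfies
\[\|F(X)-\e F(X)\|_p\le C\sum_{k=1}^d\Lambda_{kp}^k\Big(\sum_{|J|=k}\big(\e\,\partial_JF(X)\big)^2\Big)^{1/2}.\]
\end{theorem}

In particular, if the $X_t$ are centred and $\mathbf x=(X_1,\ldots,X_n)$, then
\begin{equation}\label{quad}
\|\mathbf x^\top A\mathbf x-\e\,\mathbf x^\top A\mathbf x\|_p\le C\Lambda_{2p}^2\sqrt{\tr(AA^\top)}
\end{equation}
for all $n\times n$ matrices $A$. For $p=2$ this is the mixing version of Theorem 2.2 in \cite{Y}. For $p>2$ it answers the question in Remark 2.3 of \cite{Y} in the strongly mixing case. We do not treat the more general covariance conditions proposed there.

To describe limit laws, define the Wick products $\wick{X_J}$, symmetric in $J$, by
\[e(\lambda)=\frac{\exp(\lambda\cdot X)}{\e\exp(\lambda\cdot X)}=\sum_J\frac{\lambda_J}{|J|!}\,\wick{X_J}.\]
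This is an identity of formal series, used only up to an order for which the moments exist. For centred variables, $\wick{X_t}=X_t$ and $\wick{X_sX_t}=X_sX_t-\e X_sX_t$. Let $W=W_X$ be the linear map on polynomials with $W(x_J)=\wick{X_J}$. Every polynomial in $X$ has this form, because
\begin{equation}\label{appell}
F(X)=W(P)\quad\text{for}\quad P(x)=\e F(x+X),
\end{equation}
as one checks on $F(x)=\exp(\lambda\cdot x)$. Put
\[\|P\|^2=\sum_J\big(\partial_JP(0)\big)^2,\qquad \tau(P)=\max_t\|\partial_tP\|.\]
Thus $\tau(P)$ measures the largest influence of one variable. We consider sequences of polynomials such that
\begin{equation}\label{P}
\deg P_n\le d,\qquad P_n(0)=0,\qquad \sup_n\|P_n\|<\infty,\qquad \tau(P_n)\to0.
\end{equation}

Replacing $X$ by one Gaussian sequence cannot work for all such $P_n$. For instance, $n^{-1/2}\sum_{t=1}^n(X_t^2-1)$ vanishes for random signs. Products of nearby variables need Gaussian variables of their own. Given integers $1\le v\le\ell$, put $r_b=v+b\ell$ and split $\bZ$ into the blocks $B_b=(r_{b-1},r_b]$. For each $b$, let $(G_J)$ be a centred Gaussian vector indexed by the tuples $J$ in $B_b$ with $1\le|J|\le d$ and having the same covariance matrix as $(\wick{X_J})$. Take these vectors independent for different $b$, and put $G_\varnothing=1$. Define a linear map by
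\[\Gamma_{\ell,v}(x_J)=\prod_bG_{J\cap B_b},\]
where $J\cap B_b$ is the subtuple of entries lying in $B_b$. Then $\Gamma_{\ell,v}(P)$ is a polynomial of degree at most $d$ in Gaussian variables.

Let $\Delta(\xi,\eta)$ be the supremum of $|\e f(\xi)-\e f(\eta)|$ over $f\in C^3(\bR)$ with $f(0)=f'(0)=0$ and $|f''|,|f'''|\le1$. For centred variables, $\Delta(\xi_n,\eta_n)\to0$ implies that the differences of the variances and of the characteristic functions tend to zero.

\begin{theorem}\label{inv}
If $\Lambda_{2d}<\infty$ and \eqref{P} holds, then
\[\lim_{\ell\to\infty}\limsup_{n\to\infty}\frac1\ell\sum_{v=1}^\ell\Delta\big(W(P_n),\Gamma_{\ell,v}(P_n)\big)=0.\]
\end{theorem}

The blocks disappear from the statement in two important cases. The first is that of coefficients with little mass near the diagonals.

\begin{corollary}\label{same}
Let $\Lambda_{2d}<\infty$ and let \eqref{P} hold. Assume that, for every fixed $\ell$, the sum of $(\partial_JP_n(0))^2$ over the tuples $J$ having two entries at distance less than $\ell$ tends to zero. If $G$ is a centred Gaussian sequence with the same covariances as $X$, then
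\[\Delta\big(W_X(P_n),W_G(P_n)\big)\to0.\]
\end{corollary}

The second is a central limit theorem, which allows mass on and near the diagonals. By the flattenings of $P$ we mean the matrices $(\partial_{IJ}P(0))_{|I|=i,|J|=j}$ with $i,j\ge1$.

\begin{corollary}\label{clt}
Let $\Lambda_{2d}<\infty$ and let \eqref{P} hold. If the spectral norms of all flattenings of $P_n$ tend to zero, then $s_n^2=\var\,W(P_n)$ is bounded and
\[\Delta\big(W(P_n),\mathcal N(0,s_n^2)\big)\to0.\]
\end{corollary}

For quadratic forms with symmetric matrices $A_n$ and $\tr(A_n^2)=1$, the assumptions on $P_n$ reduce to $\|A_n\|\to0$ in the spectral norm. This condition is necessary already for independent standard normal variables.

\smallskip
\noindent{\bf Example 1.} If the $X_t$ are uniformly bounded and $\sum_kk^{d-1}\alpha_k<\infty$, then $\Lambda_{2d}<\infty$.

\noindent{\bf Example 2.} Let $\sup_t\p(|X_t|>x)=O(x^{-\rho})$ for some $\rho>2d$. Then $\Lambda_{2d}<\infty$ whenever $\sum_kk^{d-1}\alpha_k^{1-2d/\rho}<\infty$. In particular, it suffices that $\alpha_k=O(k^{-a})$ with $a>d\rho/(\rho-2d)$.
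\smallskip

The last inequality has to be strict.

\begin{theorem}\label{sharp}
Let $d\ge2$, $2d<\rho<\infty$, and $a=d\rho/(\rho-2d)$. There are a centred strictly stationary sequence with $\p(|X_0|>x)=O(x^{-\rho})$ and $\alpha_k=O(k^{-a})$, and polynomials $P_n$ satisfying all the assumptions made on them in Corollaries \ref{same} and \ref{clt}, such that no subsequence of $W(P_n)$ has a normal or degenerate limit law.
\end{theorem}

\begin{remark}
Theorem \ref{sharp} proves optimality on the power scale only. Put $\varphi_k=\int_0^{\alpha_k}Q^{2d}$. Our condition is $\sum_{k\ge0}(k+1)^{d-1}\varphi_k<\infty$, while the counterexample has $\varphi_k=O(k^{-d})$. We do not know whether $\varphi_0<\infty$ and $\varphi_k=o(k^{-d})$ suffice when $d\ge2$.
\end{remark}

\section{Applications}
We begin with spectral density estimation. Let $X$ be centred and strictly stationary, with covariances $c(h)=\cov(X_0,X_h)$ and spectral density $f(\omega)=(2\pi)^{-1}\sum_hc(h)\cos(\omega h)$. The lag-window estimator is
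\[\wh f_n(\omega)=\frac1{2\pi n}\sum_{s,t=1}^nK\Big(\frac{|s-t|}m\Big)\cos(\omega(s-t))X_sX_t.\]
We assume that $K$ is bounded and almost everywhere continuous on $[0,\infty)$ and, as in \cite{Y}, that $\bar K(x)=\sup_{y\ge x}|K(y)|$ is square integrable. Put $\iota(\omega)=2$ for $\omega\in\pi\bZ$ and $\iota(\omega)=1$ otherwise.

\begin{theorem}\label{spec}
Let $\Lambda_4<\infty$, $m\to\infty$, and $m=o(n)$. Then, for every fixed $\omega$,
\[\sqrt{\frac nm}\,\big(\wh f_n(\omega)-\e\wh f_n(\omega)\big)\stackrel d\to\mathcal N\Big(0,\;2\iota(\omega)f(\omega)^2\int_0^\infty K^2(x)\,dx\Big),\]
and the variances converge as well.
\end{theorem}

For $d=2$, the polynomials in the proof of Theorem \ref{sharp} are normalised Bartlett estimators. Hence the threshold of Example 2 is exact for Theorem \ref{spec} too.

Next, consider the long-run variance $\sigma^2=2\pi f(0)$ and its estimator $\wh\sigma_n^2=2\pi\wh f_n(0)$. Under strong mixing, the upper bound in Theorem 3.3 of \cite{Y} can be replaced by an asymptotic equality.

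\begin{corollary}\label{mse}
Under the assumptions of Theorem \ref{spec}, let $K(0)=1$, let $x^{-\nu}(K(x)-1)$ have a finite limit $k_\nu$ as $x\to0+$ for some $\nu>0$, and let $\sum_{h\ge1}h^\nu|c(h)|<\infty$. Then
\[\e|\wh\sigma_n^2-\sigma^2|^2=\frac{4\sigma^4m}n\int_0^\infty K^2(x)\,dx+\frac{4k_\nu^2}{m^{2\nu}}\Big(\sum_{h\ge1}h^\nu c(h)\Big)^2+o\Big(\frac mn+\frac1{m^{2\nu}}\Big).\]
\end{corollary}

Our next application has degree three. Let $w_n:\bZ^2\to[-1,1]$ vanish outside $[-m,m]^2$, and put
\[\beta_n=\frac1{m\sqrt n}\sum_{i,j,k=1}^nw_n(j-i,k-i)X_iX_jX_k.\]
Up to a constant factor, the normalised real and imaginary parts of a bispectrum estimator with a bounded, compactly supported lag window have this form. The classical theory of Brillinger and Rosenblatt \cite{BR} uses cumulants of all orders.

\begin{theorem}\label{bi}
Let the $X_t$ be centred, $\Lambda_6<\infty$, and $1\le m=o(n)$. Then $\var\,\beta_n=O(1)$ and $\Delta(\beta_n-\e\beta_n,\mathcal N(0,\var\,\beta_n))\to0$.
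\end{theorem}

Finally, we mention random matrices. Suppose that the $X_t$ are centred with bounded moments of every order and that $\alpha_k$ decays faster than every power. Then \eqref{quad} holds for all $p$ with finite constants. This verifies the quadratic-form concentration hypothesis in the anisotropic local law of Ma and Misiakiewicz \cite{MM} for sample covariance matrices of independent copies of $\mathbf x$.

\section{Proofs}
Until the end of the proof of Theorem \ref{inv}, we fix $q\ge2d$, polynomials have degree at most $d$, and $C$ depends only on $d$ and $q$. The case $\Lambda_q=0$ is trivial. Replacing $X$ by $X/\Lambda_q$ and $P(x)$ by $P(\Lambda_qx)$, we assume that $\Lambda_q=1$. Integrals without limits are over $(0,1)$, and $q/0=\infty$. Let $\mathcal G$ be a $\sigma$-field independent of $X$, and put $\F_r=\sigma(X_t,t\le r)\vee\mathcal G$. By Fubini's theorem, adding $\mathcal G$ to the past does not change $\alpha_k$.

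We use three facts about quantile functions. First, non-increasing functions $g,h\ge0$ satisfy Chebyshev's inequality
\begin{equation}\label{cheb}
\int g\int h\le\int gh.
\end{equation}
Second, if $|\xi|\le\sum_{l=1}^k\prod_{i=1}^k|\eta_{li}|$, then a union bound gives $Q_\xi(u)\le\sum_l\prod_iQ_{\eta_{li}}(u/k^2)$. Hence, for non-increasing $h\ge0$,
\begin{equation}\label{prod}
\int hQ_\xi\le k^2\sum_l\int h\prod_iQ_{\eta_{li}}.
\end{equation}
Third, if $\xi$ is $\F_r$-measurable and $\eta$ is $\sigma(X_t,t\ge r+k)$-measurable, then Rio's inequality (Theorem 1.1 in \cite{Rio}) gives
\begin{equation}\label{rio}
|\cov(\xi,\eta)|\le4\int_0^{\alpha_k}Q_\xi Q_\eta.
\end{equation}
Put
\[\mu=\|Q\|_q,\qquad Y_t=|X_t|+\mu,\qquad R=\sqrt N\,(Q+\mu).\]
Then $\|R\|_q\le2$ by \eqref{cheb}, and $|\wick{X_J}|\le CY_J$ for $|J|\le2d$. We also note that $\sum_{|J|=j}\|\partial_JP\|^2\le\|P\|^2$ for every $j$.

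\smallskip\noindent{\it Cutting a Wick product.} A linear map $\mathcal L$ on polynomials is determined by its series $\mathcal L(\exp(\lambda\cdot x))$. If this series is the product of the series of $\mathcal L_1$ and $\mathcal L_2$, then
\begin{equation}\label{conv}
\mathcal L(P)=\sum_J\frac{\mathcal L_1(x_J)\,\mathcal L_2(\partial_JP)}{|J|!},
\end{equation}
as one checks on exponentials. Let $\lambda^E$ be $\lambda$ with the coordinates outside $E$ set to zero. Let $W_r$ be the map with series $e(\lambda^{\le r})$. It sets $x_t=0$ for $t>r$ and then applies $W$. Write $\kappa(J)$ for the joint cumulant of the variables indexed by $J$, and define symmetric coefficients $c_r^\pm(J)$ by
\[\mathcal K_r(\lambda)=\sum_{\min J\le r<\max J}\frac{\kappa(J)\lambda_J}{|J|!},\qquad \exp(\pm\mathcal K_r(\lambda))=\sum_J\frac{c_r^\pm(J)\lambda_J}{|J|!}.\]
Thus $c_r^\pm(\varnothing)=1$. For $J\ne\varnothing$, $c_r^\pm(J)$ is a signed sum of products of cumulants over those partitions of $J$ in which every part has entries on both sides of the cut. By the definition of cumulants, for $r\le s$,
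\begin{equation}\label{cut}
e(\lambda^{\le s})=\exp\big(-\mathcal K_r(\lambda^{\le s})\big)\,e(\lambda^{(r,s]})\,e(\lambda^{\le r}).
\end{equation}
Therefore \eqref{conv} gives
\begin{equation}\label{exp}
W_s(P)=\sum_{J\subset(-\infty,s]}\;\sum_{L\subset(r,s]}\frac{c_r^-(J)}{|J|!\,|L|!}\,\wick{X_L}\,W_r(\partial_{JL}P),
\end{equation}
where $J\subset E$ means that all entries of $J$ lie in $E$.

Let $\chi_{r,J}(u)$ equal $1$ if $|t-r|<2dN(u)$ for all entries $t$ of $J$, and $0$ otherwise. This function is non-increasing in $u$. For fixed $u$ and $r$, it equals $1$ for at most $(4dN(u))^j$ tuples of length $j$. For fixed $u$ and $J\ne\varnothing$, it equals $1$ for at most $4dN(u)$ values of $r$.

\begin{lemma}\label{loc}
Let $|JL|\le2d$ and $L\subset(r,\infty)$. Let $\xi$ be $\F_r$-measurable with $\int Q_\xi(Q+\mu)^{|L|}<\infty$. Then
\[\big|c_r^\pm(J)\,\e(\xi\,\wick{X_L})\big|\le C\int\chi_{r,JL}\,Q^{|JL|}Q_\xi.\]
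\end{lemma}
\noindent{\bf Proof.} Let $\xi_1,\ldots,\xi_j$, $j\le2d+1$, be split into two non-empty groups. Suppose that the first is $\F_s$-measurable and the second is $\sigma(X_t,t\ge s+k)$-measurable. We claim that
\begin{equation}\label{cum}
|\kappa(\xi_1,\ldots,\xi_j)|\le C\int_0^{\alpha_k}Q_{\xi_1}\cdots Q_{\xi_j}.
\end{equation}
Indeed, the cumulant is a linear combination of products of moments. It becomes zero if each moment is replaced by the product of its moments over the two groups. Make these replacements one at a time. Each difference is a covariance across the gap multiplied by moments of the remaining variables. Now \eqref{rio}, \eqref{prod}, and \eqref{cheb} give \eqref{cum}. The same bound with $1$ instead of $\alpha_k$ needs no splitting.

For $L\ne\varnothing$, the number $\e(\xi\,\wick{X_L})$ is the joint cumulant of $\xi$ and the variables indexed by $L$. This is because $\e\,\xi e(\lambda)$ is the formal derivative of $\log\e\exp(z\xi+\lambda\cdot X)$ at $z=0$. Among the points consisting of $r$ and the entries of $L$, there is a gap $k\ge(\max L-r)/(2d)$. Since $u<\alpha_k$ implies $k<N(u)$, \eqref{cum} yields
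\[|\e(\xi\,\wick{X_L})|\le C\int\chi_{r,L}Q^{|L|}Q_\xi.\]
This is trivial for $L=\varnothing$.

In a partition contributing to $c_r^\pm(J)$, take the part containing an entry $t$ farthest from $r$. This part crosses the cut, so it has a gap of at least $|t-r|/(2d)$. Apply \eqref{cum} to it and the bound without splitting to the other parts. By \eqref{cheb}, $|c_r^\pm(J)|\le C\int\chi_{r,J}Q^{|J|}$. One more application of \eqref{cheb} finishes the proof. Q.e.d.

\smallskip
Whenever we use Lemma \ref{loc}, its integrability assumption follows from H\"older's inequality. We now draw two consequences of \eqref{exp}.

First, let $r\le s<s'$ and let $\xi$ be $\F_r$-measurable. The summands in \eqref{exp} do not depend on $s$. Subtracting the formulas for $s'$ and $s$ and using Lemma \ref{loc} and \eqref{prod}, we get
\begin{equation}\label{pred}
\big|\e\,\xi\big(W_{s'}(P)-W_s(P)\big)\big|\le C\sum_{J:\,s<\max J\le s'}\int\chi_{r,J}\,Q^{|J|}Q_\xi\,Q_{W_r(\partial_JP)}.
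\end{equation}

Second, apply \eqref{exp} with $(r-1,r)$ in place of $(r,s)$. This gives
\begin{equation}\label{incr}
|W_r(P)-W_{r-1}(P)|\le C\sum_{l=1}^dY_r^lZ_{r,l},
\end{equation}
where
\[Z_{r,l}=\sum_J|c_{r-1}^-(J)|\,|W_{r-1}(\partial_J\partial_r^lP)|+\frac{\one(l=1)}\mu\sum_{J\ni r}|c_{r-1}^-(J)|\,|W_{r-1}(\partial_JP)|.\]
The last sum covers the terms with $L=\varnothing$, since $Y_r\ge\mu$. By Lemma \ref{loc} and Minkowski's inequality, for $1\le j\le d$,
\[\Big(\sum_{|J|=j}c_{r-1}^-(J)^2\Big)^{1/2}\le C\int R^j\le C,\qquad
\Big(\sum_{|J|=j,\,J\ni r}c_{r-1}^-(J)^2\Big)^{1/2}\le C\int QR^{j-1}\le C\mu.\]
Suppose that $\|W_{r-1}(P')\|_{q/j}\le C\|P'\|$ whenever $\deg P'\le j<d$. Then the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{Z}
\|Z_{r,l}\|_{q/(d-l)}\le C\|\partial_rP\|.
\end{equation}

The next lemma sums these local estimates.

\begin{lemma}\label{sum}
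Let $Z_{r,l}$, $1\le l\le d$, and $M_J$, $1\le|J|\le d$, be any random variables such that $\sum_r\|Z_{r,l}\|_{q/(d-l)}^2\le C$ and $\sum_{|J|=j}\|M_J\|_{q/(d-j)}^2\le C$ for all $l,j$. Put
\[\Psi=\sum_{l,r,J}\chi_{r,J}\,(Q+\mu)^{l+|J|}Q_{Z_{r,l}}Q_{M_J}.\]
Then $\|\Psi\one_{(0,\alpha)}\|_{q/(2d)}\le C\|R\one_{(0,\alpha)}\|_q^2$ for all $\alpha\in[0,1]$.
\end{lemma}
\noindent{\bf Proof.} Put $z_l=(\sum_rQ_{Z_{r,l}}^2)^{1/2}$ and $m_j=(\sum_{|J|=j}Q_{M_J}^2)^{1/2}$. By Minkowski's inequality, $\|z_l\|_{q/(d-l)}\le C$ and $\|m_j\|_{q/(d-j)}\le C$. The Cauchy--Schwarz inequality and the two counting bounds for $\chi_{r,J}$ give
\[\Psi\le C\sum_{l,j=1}^dN^{(j+1)/2}(Q+\mu)^{l+j}z_lm_j\le C\sum_{l,j=1}^dR^{l+j}z_lm_j.\]
Since $(l+j)+(d-l)+(d-j)=2d$, $l+j\ge2$, and $\|R\|_q\le2$, the claim follows from H\"older's inequality. Q.e.d.

\smallskip\noindent{\bf Proof of Theorem \ref{mom}.} We show by induction on $d\le q/2$ that
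\begin{equation}\label{ind}
\|W(P)\|_{q/d}\le C\|P\|\quad\text{if }\deg P\le d.
\end{equation}
The case $d=0$ is trivial.

We need Theorem 1 of M\'oricz \cite{Mo}. If partial sums satisfy $\e|\zeta_s-\zeta_r|^p\le g(r,s)^\gamma$ for all $r<s$, with $\gamma>1$ and $g$ superadditive, then the same bound holds for $\e\max_{r<t\le s}|\zeta_t-\zeta_r|^p$ up to a factor depending on $p$ and $\gamma$. Now $W_s(P)-W_r(P)$ is the image under $W$ of the monomials of $P$ whose largest index is in $(r,s]$. The squared norm of this part of $P$ is additive in the interval. Consequently, when $q/d>2$, a bound \eqref{ind} extends to $\sup_r|W_r(P)|$ at the cost of a constant factor.

Assume \eqref{ind} for all degrees less than $d$, and put $p=q/d$. Let $P$ depend on $x_{-n},\ldots,x_n$, with $P(0)=0$ and $\|P\|=1$. Write $\zeta_r=W_r(P)$, $\zeta^*=\max_r|\zeta_r|$, $\phi(x)=|x|^p$, and $\xi_r=\phi'(\zeta_r)-\phi'(\zeta_{r-1})$. Taylor's formula and summation by parts give
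\[\e|\zeta_n|^p\le\sum_r\e\,\xi_r(\zeta_n-\zeta_r)+C\sum_r\e(\zeta^*)^{p-2}(\zeta_r-\zeta_{r-1})^2.\]
By \eqref{incr}, \eqref{Z}, and H\"older's inequality, $\|\zeta_r-\zeta_{r-1}\|_p\le C\|\partial_rP\|$. So the second sum is at most $C\|\zeta^*\|_p^{p-2}$.

For the first sum, note that $|\xi_r|\le C(\zeta^*)^{p-2}\sum_lY_r^lZ_{r,l}$. Put $M_J=\sup_r|W_r(\partial_JP)|$. The induction hypothesis and the maximal inequality give $\|M_J\|_{q/(d-|J|)}\le C\|\partial_JP\|$ for $J\ne\varnothing$. By \eqref{pred}, \eqref{prod}, and Lemma \ref{sum},
\[\sum_r|\e\,\xi_r(\zeta_n-\zeta_r)|\le C\int Q_{\zeta^*}^{p-2}\,\Psi\le C\|\zeta^*\|_p^{p-2}\|\Psi\|_{p/2}\le C\|\zeta^*\|_p^{p-2}.\]
Thus $\e|W(P)|^p\le C\|\zeta^*\|_p^{p-2}$, which settles the case $p=2$. For $p>2$, let $C_n$ be the supremum of $\|W(P)\|_p$ over the polynomials under consideration. It is finite because $X_t\in L_q$. The maximal inequality gives $\|\zeta^*\|_p\le CC_n$. Hence $C_n^p\le CC_n^{p-2}$ and $C_n\le C$. Adding a constant term, we get \eqref{ind}.

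Now let $p\ge2$ be arbitrary and let $P$ be homogeneous of degree $k$. Use \eqref{ind} with $d=k$ and $q=kp$, and undo the normalisation. This gives $\|W(P)\|_p\le C\Lambda_{kp}^k\|P\|$. It remains to apply this bound to the homogeneous parts of the polynomial in \eqref{appell}, for which $\partial_JP(0)=\e\,\partial_JF(X)$. Q.e.d.

\smallskip\noindent{\bf Proof of Theorem \ref{inv}.} Here $q=2d$. Let $P(0)=0$ and $\|P\|\le1$. Fix $k\ge1$, $\ell>2dk$, and $v$. Write $\Gamma=\Gamma_{\ell,v}$ and $\varepsilon_k=\|R\one_{(0,\alpha_k)}\|_{2d}$. Since $\Lambda_{2d}=1$, we have $\alpha_k\to0$ and $\varepsilon_k\to0$. Take the Gaussian vectors independent of $X$, and let them generate $\mathcal G$.

{\it Hybrid polynomials.} Put $g_b(\lambda)=\sum_{J\subset B_b,\,|J|\le d}G_J\lambda_J/|J|!$. Let $\Gamma_b$ and $H_{r,b}$ be the maps whose series, up to degree $d$, are
\[\prod_{c>b}g_c(\lambda)\qquad\text{and}\qquad e(\lambda^{\le r})\prod_{c>b}g_c(\lambda),\]
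respectively. We claim that
\begin{equation}\label{hyb}
\|H_{r,b}(P')\|_{2d/j}\le C\|P'\|\quad\text{if }\deg P'\le j\le d,
\end{equation}
and that for $j<d$ the same bound holds for $\sup_r|H_{r,b}(P')|$ and for $\sup_b|H_{r,b}(P')|$.

To see this, let $\widetilde X$ have independent blocks, each distributed as the corresponding block of $X$. At most one block meets both sides of a given gap, so the mixing coefficients of $\widetilde X$ do not exceed $\alpha_k$. Also, $\Gamma(P')$ and $W_{\widetilde X}(P')$ have the same second moment. By Theorem \ref{mom} and Gaussian hypercontractivity, $\Gamma(P')$ and $\Gamma_b(P')$ have $L_{2d}$ norms at most $C\|P'\|$. By \eqref{conv}, $H_{r,b}(P')=W_r(P'')$, where $P''$ is the $\mathcal G$-measurable polynomial with $\partial_JP''(0)=\Gamma_b(\partial_JP')$. Applying \eqref{ind} and its maximal version conditionally on $\mathcal G$ gives \eqref{hyb} and the bound for $\sup_r$. The bound for $\sup_b$ follows from Doob's inequality, since $H_{r,b}(P')$ is a reverse martingale in $b$.

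{\it Removing small blocks.} Let $P^\circ$ be obtained from $P$ by setting to zero the variables at the first $2dk$ sites of every block. This does not increase $\|P\|$ or $\tau(P)$. The average of $\|P-P^\circ\|^2$ over $v$ is at most $2d^2k/\ell$. Moreover,
\begin{equation}\label{L2}
\Delta(\xi,\eta)\le\|\xi-\eta\|_2\big(\|\xi\|_2+\|\eta\|_2\big).
\end{equation}
So passing from $P$ to $P^\circ$ changes the average in the theorem by at most $C\sqrt{k/\ell}$. From now on we write $P$ for $P^\circ$. It has the following property:
\begin{equation}\label{gap}
\partial_JP\ne0,\quad \max J\in B_b,\quad r\le r_{b-1},\quad \chi_{r,J}(u)=1\quad\Longrightarrow\quad u<\alpha_k.
\end{equation}
Indeed, these conditions give $2dk<\max J-r<2dN(u)$.

{\it Replacing one block.} Put
\[\zeta_b=H_{r_{b-1},b}(P),\qquad U_b=H_{r_b,b}(P)-\zeta_b,\qquad V_b=H_{r_{b-1},b-1}(P)-\zeta_b,\]
and $w_b^2=\sum_{t\in B_b}\|\partial_tP\|^2$. Then $\sum_bw_b^2\le1$ and $w_b^2\le\ell\tau(P)^2$. Only monomials meeting $B_b$ contribute to $U_b$ and $V_b$, so \eqref{hyb} gives $\|U_b\|_2+\|V_b\|_2\le Cw_b$. For a function $f$ as in the definition of $\Delta$,
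\[\e f(W(P))-\e f(\Gamma(P))=\sum_b\big(\e f(\zeta_b+U_b)-\e f(\zeta_b+V_b)\big),\]
with finitely many non-zero terms. By \eqref{conv},
\[V_b=\sum_{\varnothing\ne J\subset B_b}\frac{G_Jh_J}{|J|!},\qquad\text{where }h_J=H_{r_{b-1},b}(\partial_JP).\]
In particular, $\e f'(\zeta_b)V_b=0$. Put $\psi(x)=\min\{x^2,|x|^3\}$. Taylor's formula bounds $|\e f(W(P))-\e f(\Gamma(P))|$ by $E_1+E_2+E_3$, where
\[E_1=\sum_b|\e f'(\zeta_b)U_b|,\quad E_2=\sum_b|\e f''(\zeta_b)(U_b^2-V_b^2)|,\quad E_3=\sum_b\e\big(\psi(U_b)+\psi(V_b)\big).\]

{\it Control of $E_1$.} We have
\[f'(\zeta_b)=f'(\Gamma_b(P))+\sum_{r\le r_{b-1}}\xi_{r,b},\qquad \xi_{r,b}=f'(H_{r,b}(P))-f'(H_{r-1,b}(P)).\]
The first term contributes nothing, because $\e(U_b\mid\mathcal G)=0$. Multiplying \eqref{cut} by $\prod_{c>b}g_c(\lambda)$ shows that \eqref{exp}, \eqref{pred}, and \eqref{incr} remain true with $H_{r,b}$ in place of $W_r$. In the resulting definition of $Z_{r,l}$, replace each $|H_{r-1,b}(\cdot)|$ by its supremum over $b$. Then $|\xi_{r,b}|\le C\sum_lY_r^lZ_{r,l}$ for all $b$, and \eqref{Z} holds by the maximal version of \eqref{hyb}.

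For $\max J\in B_b$, put $M_J=\sup_r|H_{r,b}(\partial_JP)|$. Apply \eqref{pred} to $\xi_{r,b}$ with $s=r_{b-1}$ and $s'=r_b$. Each pair $(r,J)$ occurs for at most one $b$. By \eqref{gap}, \eqref{prod}, and Lemma \ref{sum},
\[E_1\le C\int_0^{\alpha_k}\Psi\le C\varepsilon_k^2.\]

{\it Control of $E_2$.} Fix $b$, write $r=r_{b-1}$, and put $U_b'=\sum_{\varnothing\ne J\subset B_b}\wick{X_J}\,h_J/|J|!$. Moving the exponential in \eqref{cut} to the other side, we find
\[U_b'-U_b=\sum_{J:\,\max J\in B_b}\frac{c_r^+(J)}{|J|!}\,H_{r_b,b}(\partial_JP).\]
The sum of $\|\partial_JP\|^2$ over these $J$ is at most $Cw_b^2$. Lemma \ref{loc}, \eqref{hyb}, \eqref{gap}, and the Cauchy--Schwarz inequality give
\begin{equation}\label{UU}
\|U_b'-U_b\|_2\le Cw_b\sum_{j=1}^d\int_0^{\alpha_k}R^j\le C\varepsilon_kw_b.
\end{equation}

Next, for $\lambda,\lambda'$ supported in $B_b$, the definition of $e$ gives
\[e(\lambda)e(\lambda')=e(\lambda+\lambda')\,\e\big(e(\lambda)e(\lambda')\big)=e(\lambda+\lambda')\,\e\big(g_b(\lambda)g_b(\lambda')\big)\]
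up to degree $d$ in each of $\lambda$ and $\lambda'$. Replace every monomial $\lambda_J\lambda'_L$ by $h_Jh_L$, with the convention $h_\varnothing=0$. The result is
\[(U_b')^2=\sum_{S,T\subset B_b}\frac{\wick{X_{ST}}\;\e_b(\eta_S\eta_T)}{|S|!\,|T|!},\qquad \eta_S=\sum_{L\subset B_b}\frac{G_Lh_{SL}}{|L|!},\]
where $\e_b$ integrates over the Gaussian vector of $B_b$ only. Here $\eta_\varnothing=V_b$, and $\eta_S=H_{r,b-1}(\partial_SP)$ for $S\ne\varnothing$. The Gaussian vector of $B_b$ is independent of $(X,\zeta_b)$. Therefore
\[\e f''(\zeta_b)\big((U_b')^2-V_b^2\big)=\sum_{S,T\subset B_b,\;ST\ne\varnothing}\frac{\e\big(f''(\zeta_b)\eta_S\eta_T\,\wick{X_{ST}}\big)}{|S|!\,|T|!}.\]
The variable $f''(\zeta_b)\eta_S\eta_T$ is $\F_r$-measurable. For $0\le i\le d$, put $y_i=(\sum_{S\subset B_b,\,|S|=i}Q_{\eta_S}^2)^{1/2}$. By \eqref{hyb}, $\|y_i\|_{2d/(d-i)}\le Cw_b$. Apply Lemma \ref{loc}, \eqref{prod}, \eqref{gap}, and the Cauchy--Schwarz inequality in $S$ and in $T$. The absolute value of the last sum is then at most
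\[C\sum_{0\le i,j\le d,\;i+j\ge1}\int_0^{\alpha_k}R^{i+j}y_iy_j\le C\varepsilon_kw_b^2,\]
by H\"older's inequality. Together with \eqref{UU}, this gives $E_2\le C\varepsilon_k$.

{\it Control of $E_3$.} Constants $C_\ell$ may now depend on $\ell$. By \eqref{UU},
\[\e\psi(U_b)\le8\e\psi(U_b')+C\varepsilon_k^2w_b^2.\]
Let $Y=\max_{t\in B_b}Y_t$. Since $Q_Y(u)\le Q(u/\ell)+\mu$, we have $\|Y\one(Y>y)\|_{2d}\le\delta_\ell(y)$, where $\delta_\ell(y)\to0$ as $y\to\infty$ and $\delta_\ell$ does not depend on $b$ or $v$. The variable $U_b'$ is a sum of at most $C_\ell$ terms, each bounded by $CY^j|h_J|$ with $j=|J|\ge1$ and $\|h_J\|_{2d/(d-j)}\le Cw_b$.

Use $\psi(x)\le x^2$ on $\{Y>y\}$ and $\psi(x)\le|x|^{2+1/d}$ on $\{Y\le y\}$. As $2+1/d\le2d/(d-j)$, we obtain, for $y\ge1$,
\[\e\psi(U_b')\le C_\ell w_b^2\big(\delta_\ell(y)^2+y^{3d}w_b^{1/d}\big).\]
Since $G_J$ and $h_J$ are independent, $\e\psi(V_b)\le\e|V_b|^{2+1/d}\le C_\ell w_b^{2+1/d}$.

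Collecting the estimates and returning to the original $P$, we get
\[\frac1\ell\sum_{v=1}^\ell\Delta\big(W(P),\Gamma_{\ell,v}(P)\big)\le C\Big(\sqrt{k/\ell}+\varepsilon_k\Big)+C_\ell\big(\delta_\ell(y)^2+y^{3d}\tau(P)^{1/d}\big).\]
Take for $P$ a fixed multiple of $P_n$, and let $n$, $y$, $\ell$, and $k$ tend to infinity in this order. Q.e.d.

\smallskip
In the remaining proofs, constants may also depend on $X$ and on $\sup_n\|P_n\|$. By \eqref{rio},
\begin{equation}\label{gam}
|\cov(X_s,X_t)|\le\gamma_{|s-t|},\quad\text{where }\gamma_k=4\int_0^{\alpha_k}Q^2\quad\text{and}\quad\sum_{k\ge0}\gamma_k=4\Lambda_2^2.
\end{equation}

\noindent{\bf Proof of Corollary \ref{same}.} Fix $\ell$. Let $P_n'$ be $P_n$ without the monomials having two indices at distance less than $\ell$. The maps $W_G$ and $\Gamma_{\ell,v}$ are bounded from $\|\cdot\|$ to $L_2$, the first by \eqref{gam} and the isometry for Gaussian Wick products. Since $\|P_n-P_n'\|\to0$, by \eqref{L2} and Theorem \ref{inv} it suffices to compare $W_G(P_n')$ with $\Gamma_{\ell,v}(P_n')$.

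The latter equals $W_{\widetilde G}(P_n')$, where $\widetilde G$ is Gaussian and its covariance matrix $\widetilde\Sigma$ is the block-diagonal part of the covariance matrix $\Sigma$ of $G$. Let $W^\theta$ be the Wick map of a centred Gaussian sequence with covariance $\Sigma^\theta=\theta\Sigma+(1-\theta)\widetilde\Sigma$. It evaluates $\exp(-\frac12\sum_{s,t}\Sigma^\theta_{st}\partial_s\partial_t)P$ at that sequence. In the Gaussian interpolation formula, the derivative of this operator cancels the term containing $f'$. Hence
\[\frac d{d\theta}\e f(W^\theta(P))=\frac12\sum_{s,t}(\Sigma-\widetilde\Sigma)_{st}\,\e f''(W^\theta(P))\,W^\theta(\partial_sP)\,W^\theta(\partial_tP).\]
The matrices $\Sigma^\theta$ have bounded spectral norms, so $\|W^\theta(\partial_tP)\|_2\le C\|\partial_tP\|$. The proportion of shifts $v$ that separate $s$ from $t$ is $\min\{1,|s-t|/\ell\}$. Therefore
\[\frac1\ell\sum_{v=1}^\ell\Delta\big(W_G(P_n'),\Gamma_{\ell,v}(P_n')\big)\le C\sum_{k\ge1}\gamma_k\min\{1,k/\ell\},\]
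which tends to zero as $\ell\to\infty$. Q.e.d.

\smallskip\noindent{\bf Proof of Corollary \ref{clt}.} Theorem \ref{mom} shows that $s_n$ is bounded. Fix $\ell$ and $v$. We use the following consequence of the theorems of Nualart and Peccati \cite{NP} and Peccati and Tudor \cite{PT}. Consider a sum of multiple Wiener--It\^o integrals of orders $1,\ldots,d$ whose symmetric kernels have convergent norms. If all non-trivial contractions of each kernel with itself tend to zero, then the sum has a normal, possibly degenerate, limit. The norm of a contraction is at most the norm of the kernel times the spectral norm of one of its flattenings.

Split the part of $P_n$ of degree $k$ according to the partition $\pi$ of $\{1,\ldots,k\}$ that records which indices share a block. This multiplies the array of coefficients by a product of indicators of the form ``two given indices share a block'' and their complements. Such an indicator equals $\e\,\epsilon_b\epsilon_{b'}$, where $b,b'$ are the blocks of the two indices and the $\epsilon_b$ are independent random signs. Multiplication by it therefore does not increase the spectral norm of any flattening. So all flattenings of each piece tend to zero.

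The image of this piece under $\Gamma_{\ell,v}$ is a multiple integral of order $|\pi|$, since its Gaussian factors come from different blocks. Its kernel is obtained by applying the map $(a_J)\mapsto\sum_Ja_JG_J$ to each group of indices and symmetrising. By Theorem \ref{mom}, this map is bounded from $\ell_2$ to $L_2$. Thus the kernels are bounded and their flattenings tend to zero.

Passing to subsequences and using \eqref{L2} for a coupling that converges in $L_2$, we get
\[\Delta\big(\Gamma_{\ell,v}(P_n),\mathcal N(0,s_{n,\ell,v}^2)\big)\to0,\qquad s_{n,\ell,v}^2=\var\,\Gamma_{\ell,v}(P_n).\]
By \eqref{L2}, the distance between this normal law and $\mathcal N(0,s_n^2)$ is at most $|s_{n,\ell,v}^2-s_n^2|$. This in turn is at most $2\Delta(W(P_n),\Gamma_{\ell,v}(P_n))$. Theorem \ref{inv} completes the proof. Q.e.d.

\smallskip\noindent{\bf Proof of Theorem \ref{sharp}.} For $i\ge1$, put $m=2^i$, $h=m^{a/\rho}$, and $n=\lceil m^{a+1}\rceil$. Let $\eta^i_s$, $i\ge1$, $s\in\bZ$, be independent symmetric variables with values in $\{0,\pm1\}$ and $\p(\eta_s^i\ne0)=m^{-a-1}$. Put $V_t^i=h\eta_s^i$, where $s$ is the largest point of $(t-m,t]$ with $\eta_s^i\ne0$, and $V_t^i=0$ if there is none. Define $X_t=\sum_iV_t^i$.

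We have $\p(V_t^i\ne0)\le m^{-a}=h^{-\rho}$, and $h$ grows geometrically in $i$. This gives the tail bound. Outside an event of probability at most $\sum_{i:\,2^i>k}2^{-ia}$, the sequence $(X_t)_{t\ge k}$ agrees with a function of the $\eta_s^i$ with $s>0$. Hence $\alpha_k=O(k^{-a})$. Both bounds hold uniformly in $i$ for $X^i=X-V^i$. Since $1/(2a)+1/\rho=1/(2d)$, for $1\le j<d$ we have
\begin{equation}\label{low}
\sup_i\Lambda_{2j}(X^i)<\infty,\qquad \Lambda_{2j}(V^i)^{2j}\le m^jh^{2j}m^{-a}=m^{-a(1-j/d)}\to0.
\end{equation}
Take
\[P_i(x)=(nm^{d+1})^{-1/2}\sum_{w\in\bZ}\Big(\sum_{t\in(w,w+m]\cap[1,n]}x_t\Big)^d.\]
The coefficient attached to a tuple $J\subset[1,n]$ of length $d$ is $(nm^{d-1})^{-1/2}(1-\operatorname{diam}(J)/m)_+$. Thus $\|P_i\|=O(1)$, $\tau(P_i)=O(n^{-1/2})$, and the sum in Corollary \ref{same} is $O(\ell/m)$. By the Schur test, the flattenings have norms $O(\sqrt{m/n})$.

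By independence and \eqref{conv}, $W_X(P_i)=\sum_J\wick{V_J^i}\,W_{X^i}(\partial_JP_i)/|J|!$. Consider the terms with $|J|=j$, where $0<j<d$. Apply Theorem \ref{mom} to $X^i$ conditionally on $V^i$, and then to $V^i$. By \eqref{low}, their sum tends to zero in $L_2$. Therefore
\[W_X(P_i)=W_{X^i}(P_i)+W_{V^i}(P_i)+o_{\p}(1),\]
and the first two terms are independent.

Let $\theta_w$ be the sum of the $V_t^i$ over $t\in(w,w+m]\cap[1,n]$. Then $|\theta_w|\le hm$ and $\p(\theta_w\ne0)\le2m^{-a}$. So $\wick{\theta_w^d}$ is a monic polynomial in $\theta_w$ whose coefficient of $\theta_w^j$, $j<d$, is $O(m^{-a}(hm)^{d-j})$. Consider two events concerning the $\eta^i_s$ with $1-m<s\le n$. The first is that they all vanish. The second is that exactly one is non-zero, that it equals $1$, and that its position is in $[2m,n-2m]$. Their probabilities tend to $\exp(-1)$ and $\exp(-1)/2$. On each of them $W_{V^i}(P_i)$ is constant, and the two constants differ by at least
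\[(nm^{d+1})^{-1/2}h^dm^{d+1}\Big(\frac1{d+1}-O(m^{-a})\Big)\to\frac1{d+1}.\]

Suppose that a subsequence of $W_X(P_i)$ has a normal or degenerate limit. After shifts by opposite constants, the two independent summands are then tight and converge along a further subsequence. By Cram\'er's decomposition theorem, both limits are normal or degenerate. But the limit of the second summand has two distinct atoms, a contradiction. Q.e.d.

\smallskip\noindent{\bf Proof of Theorem \ref{spec}.} Put $a_{st}=(nm)^{-1/2}K(|s-t|/m)\cos(\omega(s-t))$ for $1\le s,t\le n$, and $a_{st}=0$ otherwise. Let $A=(a_{st})$ and $P_n(x)=\sum a_{st}x_sx_t$. Then
\[W(P_n)=2\pi\sqrt{n/m}\,\big(\wh f_n(\omega)-\e\wh f_n(\omega)\big).\]
Each row of $A$ has squared norm $O(1/n)$, so \eqref{P} holds. The squared entries with $|s-t|<\ell$ sum to $O(\ell/m)$. Finally,
\[\|A\|\le\max_s\sum_t|a_{st}|\le C\sqrt{\frac mn}\Big(\frac1m+\int_0^{n/m}\bar K(x)\,dx\Big)\to0,\]
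because $\bar K\in L_2$ implies $\int_0^y\bar K=o(\sqrt y)$. Thus Corollaries \ref{same} and \ref{clt} both apply. It remains to find the limit of
\[\var\,W_G(P_n)=2\sum_{h,h'}c(h)c(h')\sum_{s,t}a_{st}a_{s+h,t+h'}.\]
The inner sum is bounded by $\tr(A^2)=O(1)$. For fixed $h,h'$, it tends to
\[\iota(\omega)\cos(\omega(h-h'))\int_0^\infty K^2(x)\,dx.\]
For a compactly supported step function $K$, this follows from the product formula for cosines. The general case follows by approximation, since $K$ is Riemann integrable on bounded intervals and $\bar K$ controls the tail. By \eqref{gam} and dominated convergence, the variance tends to $2\iota(\omega)(2\pi f(\omega))^2\int_0^\infty K^2$. Q.e.d.

\smallskip\noindent{\bf Proof of Corollary \ref{mse}.} The variance term comes from Theorem \ref{spec}. The bias is computed as in \cite{Y}. By \eqref{gam} and \eqref{cheb}, $\Lambda_4<\infty$ implies $\sum_{h\ge1}h|c(h)|\le C\int N^2Q^2<\infty$. Hence
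\[\e\wh\sigma_n^2-\sigma^2=2\sum_{h=1}^n\big(K(h/m)-1\big)c(h)+O(1/n).\]
The function $x^{-\nu}(K(x)-1)$ is bounded. By dominated convergence, the right-hand side equals $2k_\nu m^{-\nu}\sum_{h\ge1}h^\nu c(h)+o(m^{-\nu})+O(1/n)$. Adding the squared bias to the variance gives the result. Q.e.d.

\smallskip\noindent{\bf Proof of Theorem \ref{bi}.} By \eqref{appell}, $\beta_n-\e\beta_n=W(P_n)$, where the derivatives of $P_n$ at zero are the expected derivatives of the cubic form. Those of order three are $O(m^{-1}n^{-1/2})$ and are supported on tuples in $[1,n]$ of diameter at most $2m$. So the cubic part has bounded norm and influences $O(n^{-1/2})$. By the Schur test, its flattenings have norms $O(\sqrt{m/n})$. The derivatives of order two vanish because the $X_t$ are centred. By \eqref{gam}, each of the $n$ derivatives of order one is $O(n^{-1/2})$. Corollary \ref{clt} applies with $d=3$. Q.e.d.

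\begin{thebibliography}{99}
\bibitem{AW} Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. {\it Probab. Theory Related Fields} 162, 531--586.
\bibitem{A} Andrews, D.W.K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. {\it Econometrica} 59, 817--858.
\bibitem{AT} Avram, F. and Taqqu, M.S. (1987). Noncentral limit theorems and Appell polynomials. {\it Ann. Probab.} 15, 767--775.
\bibitem{BR} Brillinger, D.R. and Rosenblatt, M. (1967). Asymptotic theory of estimates of $k$-th order spectra. In {\it Spectral Analysis of Time Series}, Wiley, 153--188.
\bibitem{DR} Dedecker, J. and Rio, E. (2000). On the functional central limit theorem for stationary processes. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 1--34.
\bibitem{dJ} de Jong, P. (1987). A central limit theorem for generalized quadratic forms. {\it Probab. Theory Related Fields} 75, 261--277.
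\bibitem{DMR} Doukhan, P., Massart, P., and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.
\bibitem{GS} Giraitis, L. and Surgailis, D. (1986). Multivariate Appell polynomials and the central limit theorem. In {\it Dependence in Probability and Statistics}, Birkh\"auser, 21--71.
\bibitem{GTT} Giraitis, L., Taniguchi, M., and Taqqu, M.S. (2017). Asymptotic normality of quadratic forms of martingale differences. {\it Stat. Inference Stoch. Process.} 20, 315--327.
\bibitem{LS} Lee, J. and Subba Rao, S. (2017). A note on general quadratic forms of nonstationary stochastic processes. {\it Statistics} 51, 949--968.
\bibitem{LW} Liu, W. and Wu, W.B. (2010). Asymptotics of spectral density estimates. {\it Econometric Theory} 26, 1218--1245.
\bibitem{MM} Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
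\bibitem{Mo} M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers. {\it Z. Wahrsch. Verw. Gebiete} 35, 299--314.
\bibitem{MOO} Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. {\it Ann. of Math.} 171, 295--341.
\bibitem{NPR} Nourdin, I., Peccati, G., and Reinert, G. (2010). Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. {\it Ann. Probab.} 38, 1947--1985.
\bibitem{NP} Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. {\it Ann. Probab.} 33, 177--193.
\bibitem{PT} Peccati, G. and Tudor, C.A. (2005). Gaussian limits for vector-valued multiple stochastic integrals. In {\it S\'eminaire de Probabilit\'es XXXVIII}, Springer, 247--262.
\bibitem{PU} Peligrad, M. and Utev, S. (1997). Central limit theorem for linear processes. {\it Ann. Probab.} 25, 443--456.
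\bibitem{Rio} Rio, E. (2017). {\it Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\bibitem{Ros} Rosenblatt, M. (1984). Asymptotic normality, strong mixing and spectral density estimates. {\it Ann. Probab.} 12, 1167--1180.
\bibitem{Rot} Rotar', V.I. (1979). Limit theorems for polylinear forms. {\it J. Multivariate Anal.} 9, 511--530.
\bibitem{WS} Wu, W.B. and Shao, X. (2007). A limit theorem for quadratic forms and its applications. {\it Econometric Theory} 23, 930--951.
\bibitem{Y} Yaskov, P. (2015). Variance inequalities for quadratic forms with applications. {\it Math. Methods Statist.} 24, 309--319.
\end{thebibliography}

\end{document}
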